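\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{note}{Note}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{On the Number of Queries in Linear\\ Locally Decodable Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ i.i.d.\ Bern$(p)$ bits, $0<p<1/2$, are compressed by a linear map at a fixed rate $R\in(h(p),1)$, and that each source bit must be recovered from $t$ compressed bits. It is known that bounded $t$ cannot give vanishing block error and that $t=O(\log n)$ can. For any fixed block error probability in $(0,1)$ and $n\to\infty$, we show the following.
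$1)$ The least $t$ is of order $\log n/(R-h(p))^2$, with constants depending only on $p$, even if queries are adaptive.
$2)$ For non-adaptive queries, $p\ge1/4$ and $R$ up to the critical rate, the least $t$ is asymptotic to $R\log n/D(q\|p)$, where $q<1/2$ solves $h(q)=R$. Coding in separate blocks is then optimal.
$3)$ This formula fails for small $p$ and $R$ near $h(p)$, where blocks that share parity checks need fewer queries.
$4)$ In noiseless compressed sensing of an i.i.d.\ signal that is nonzero with probability $p$, with a density on its nonzero values, the least number of non-adaptive queries is asymptotic to $R\log n/D(R\|p)$ for all $0<p<R<1$.
The main tool for $2)$ is a new inequality. For $1/4\le p<q<1/2$, the fraction of the divergence between i.i.d.\ Bern$(q)$ and Bern$(p)$ bits that a linear map retains is at most the fraction of the Bern$(q)$ entropy that it retains.
\end{abstract}

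%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Motivation}
Linear encoders attain the entropy of a binary memoryless source \cite{elias,csiszar}, and some tasks call for them. A linear description can be updated without knowing the data it describes. Descriptions held by different parties can be added \cite{km}. In compressed sensing, linearity is imposed by the measuring device. In each case one may want a single source symbol and may not want to read the whole description.

Makhdoumi, Huang, M\'edard and Polyanskiy \cite{mhmp} formalized this requirement as \emph{locally decodable source coding (LDSC)}. They proved that a linear code of rate below one and block error $\epsilon$ needs $\log(1/\epsilon)/\log(1/p)$ queries. They also observed that $O(\log n)$ queries suffice at any rate above the entropy, by coding short blocks separately. The first bound depends on neither the block-length nor the rate. Thus it was left open how many queries a linear code needs, and whether anything does better than separate blocks.

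Classical converse bounds do not answer this, because they count source symbols. One stored parity may involve arbitrarily many source symbols, and different decoders may read overlapping sets of parities. We need a converse that counts only the parities read.

\subsection{Contributions}
Logarithms are binary unless stated otherwise, $h$ is the binary entropy, and $D(a\|b)$ is the divergence between Bern$(a)$ and Bern$(b)$. For $0<p<1/2$ and $h(p)<R<1$, define $q_R\in(p,1/2)$ and the critical rate $R_c$ by
\[
h(q_R)=R,\qquad R_c=h\Big(\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}\Big).
\]
The parameters $p$, $R$ and the block error $\epsilon\in(0,1)$ are fixed, and $n\to\infty$.

Order of growth: for every such $p$ and $R$, the least number of queries is $\log n/(R-h(p))^2$ up to factors depending only on $p$. This holds with or without adaptivity (Corollary~\ref{cor:order}).

Exact constant: for $p\ge1/4$ and $R\le R_c$, the least number of non-adaptive queries is
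\begin{equation}\label{eq:main}
(1+o(1))\,\frac{R}{D(q_R\|p)}\,\log n .
\end{equation}
In the same range, the smallest bit error probability with $t$ such queries is $2^{-tD(q_R\|p)/R+o(t)}$ (Theorem~\ref{th:sp}). The converse follows from an inequality between the divergence and the entropy at the output of an arbitrary linear map (Theorem~\ref{th:ineq}).

Sparse sources: some restriction on $p$ is necessary. For small $p$ and $R$ close to $h(p)$, we construct codes that use a constant factor fewer queries than \eqref{eq:main} (Theorem~\ref{th:sparse}).

Compressed sensing: for i.i.d.\ real sources that mix an atom at zero with a density, we find the exact constant for non-adaptive queries at every sparsity $p$ and every rate $R\in(p,1)$ (Theorem~\ref{th:cs}).

For binary sources we do not determine the constant when $p<1/4$, when $R>R_c$, or when queries are adaptive.

\subsection{Related Work}
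Work after \cite{mhmp} has concentrated on nonlinear encoders. Mazumdar, Chandar and Wornell \cite{mcw} reach rate $h(p)+\Delta$ with $O(\Delta^{-1}\log\Delta^{-1})$ queries, independently of $n$. Markov sources, local updates and sparse sequences are treated in \cite{tbw,vt,pc}, and distributed encoders in \cite{vct}. Linear encoders under a distortion constraint, without locality, are studied in \cite{wu}. We know of no earlier lower bound on the locality of linear source codes that grows with $n$.

The closest converse is that of Sahai and Grover \cite{sg}, who adapt the sphere-packing argument to a channel decoder that sees a limited number of channel outputs. We use the same change of measure. Its cost is immediate in their setting, whereas bounding it is the main difficulty in ours.

Several other ideas come from earlier work. Answering a parity query by eliminating one variable is a standard way to simulate parity decision trees \cite{cmss,bggmy}. The count of revealed coordinates follows the sampling lemma of \cite{kkt}, and the removal of a dense subspace is as in code sparsification \cite{kps}. Lemma~\ref{lem:ent} rests on the area theorem \cite{mmru}. The path in Lemma~\ref{lem:div} is a discrete analogue of the F\"ollmer process \cite{lehec}. The variance identity in Lemma~\ref{lem:grow} was used for Reed--Muller codes in \cite{rp}. The source model of Section~\ref{sec:cs} is that of Wu and Verd\'u \cite{wv}.

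Section~\ref{sec:order} defines the problem and finds the order of growth. Section~\ref{sec:sp} proves \eqref{eq:main} and shows that it fails for sparse sources. Section~\ref{sec:cs} treats compressed sensing, and Section~\ref{sec:concl} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear Locally Decodable Source Coding}\label{sec:order}
In this section and the next, $X^n$ is i.i.d.\ Bern$(p)$, where $0<p<1/2$. Also, $h(p)<R<1$ and $0<\epsilon<1$.

\begin{definition}
A linear $(n,k,t)$-LDSC consists of a linear map $X^n\mapsto Y^k$ over $\F_2$ and $n$ decoders. Decoder $i$ reads at most $t$ bits of $Y^k$ and outputs $\hat X_i$. It is \emph{non-adaptive} if it reads a fixed set $\mathcal N_i$ of positions, and \emph{adaptive} if each position may depend on the bits already read.

Let $t^*(n,R,\epsilon)$ be the least $t$ for which some non-adaptive code with $k\le Rn$ has $\PP[\hat X^n\ne X^n]\le\epsilon$. Let $\delta^*(t,R)$ be the infimum of $\max_i\PP[\hat X_i\ne X_i]$ over all $n$ and all non-adaptive linear $(n,k,t)$-LDSC with $k\le Rn$. Define $t^*_{\rm ad}$ and $\delta^*_{\rm ad}$ in the same way, allowing adaptive decoders.
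\end{definition}

\begin{note}
The decoders need not be linear, and there is no limit on the number of source bits in a stored parity.
\end{note}

We first record the performance of the construction in \cite{mhmp}. By \cite{elias,csiszar}, there are linear maps from $m$ source bits to $\lfloor Rm\rfloor$ bits whose block error is at most $2^{-mE_r(R)+o(m)}$, where
\[
E_r(R)=\min_{0\le a\le1}\big\{D(a\|p)+\max\{R-h(a),0\}\big\}.
\]
For $R\le R_c$ this exponent equals $D(q_R\|p)$.

\begin{proposition}\label{pr:block}
We have $\delta^*(t,R)\le2^{-tE_r(R)/R+o(t)}$ and $\limsup_n t^*(n,R,\epsilon)/\log n\le R/E_r(R)$.
\end{proposition}
\emph{Proof:} For the first claim use one block of length $\lfloor t/R\rfloor$. For the second, take $h(p)<R'<R$ and $c>1/E_r(R')$. Code blocks of length $\lceil c\log n\rceil$ at rate $R'$, and store the incomplete last block uncoded. The block error vanishes by the union bound. Now let $c\downarrow1/E_r(R')$ and $R'\uparrow R$. \hfill$\square$

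\subsection{From Bit Error to Block Error}
The errors of different decoders may be strongly dependent. The next lemma lets us test the decoders one at a time, leaving most of the source untouched by each test.

\begin{lemma}\label{lem:lazy}
Let $X^n$ be i.i.d.\ Bern$(a)$, $0<a<1/2$. Adaptively chosen parities of $X^n$ can be sampled by a procedure that reads i.i.d.\ Bern$(2a)$ coins and independent fair bits, and does not otherwise depend on $a$. It has these properties.
\begin{enumerate}
\item For each query, at most one of the coins it reads equals $1$.
\item It maintains a set $F$, initially $\{1,\dots,n\}$, which loses one element for each coin read.
\item Given the history, $X^F=(X_j)_{j\in F}$ is i.i.d.\ Bern$(a)$, and every other source bit is a known affine function of $X^F$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Write $X_j=B_j\xi_j$, with $B_j\sim\text{Bern}(2a)$ and $\xi_j$ fair, all independent. We maintain that the pairs $(B_j,\xi_j)$, $j\in F$, have their original joint law given the history.

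Express the query as an affine form in $X^F$. While the form contains a variable, take the first such $X_j$, reveal $B_j$, and remove $j$ from $F$. If $B_j=0$, substitute $X_j=0$ everywhere and continue. If $B_j=1$, the value of the form is $\xi_j$ plus a function of the remaining variables. It is therefore a fair bit, independent of the remaining pairs. Reveal it as the answer, solve the resulting equation for $X_j$, substitute the solution everywhere, and stop. If the form runs out of variables, the answer is its constant term. The revealed $B_j$ are the coins. \hfill$\square$

\begin{proposition}\label{pr:amp}
Let $R<R'<1$ and $n_0=\lfloor(1-R/R')n\rfloor$. Every non-adaptive linear $(n,k,t)$-LDSC with $k\le Rn$ satisfies
\begin{equation}\label{eq:amp}
\PP[\hat X^n=X^n]\le\exp\Big(-\Big\lfloor\frac{pn_0}{t+1}\Big\rfloor\delta^*(t,R')\Big)+e^{-pn_0/4}.
\end{equation}
Consequently, if $\delta^*(t,R')\ge2^{-tE-o(t)}$, then $\liminf_n t^*(n,R,\epsilon)/\log n\ge1/E$. Both statements hold for adaptive codes, with $\delta^*_{\rm ad}$ and $t^*_{\rm ad}$.
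\end{proposition}
\emph{Proof:} Run the procedure of Lemma~\ref{lem:lazy} in rounds. Suppose that at most $n_0$ coins have been read when a round begins, so that $k\le R'|F|$. Given the history, $Y^k$ is an affine function of the i.i.d.\ vector $X^F$. Its constant term can be absorbed into the decoders. The decoders with indices in $F$ then form a linear $(|F|,k,t)$-LDSC of the same kind as the original. Hence one of them, say decoder $i$, has conditional error probability at least $\delta^*(t,R')$. In this round, ask its queries and then the query $X_i$. This reveals whether it errs.

Perform $J=\lfloor pn_0/(t+1)\rfloor$ rounds, aborting if more than $n_0$ coins have been read when a round begins. The probability of completing all rounds without finding an error is at most $(1-\delta^*(t,R'))^J$. An abort requires that the first $n_0$ coins contain at most $J(t+1)\le pn_0$ ones. This has probability at most $e^{-pn_0/4}$ by the Chernoff bound, which proves \eqref{eq:amp}. For $t=\lfloor c\log n\rfloor$ with $0<c<1/E$, the right side of \eqref{eq:amp} tends to zero. \hfill$\square$

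\subsection{Adaptive Decoder}
\begin{lemma}\label{lem:coin}
Fix $0<a<b<1$ and $\kappa>0$, and let $t\ge1$. Suppose that an event is determined by an i.i.d.\ coin sequence up to its $(t+1)$st one, together with independent randomness of fixed law. If the event has probability at least $\kappa$ for Bern$(b)$ coins, then its probability for Bern$(a)$ coins is at least $2^{-tD(b\|a)/b-O(\sqrt t)}$. The implied constant depends only on $a,b,\kappa$.
\end{lemma}
\emph{Proof:} Let $N$ be the number of zeros before the $(t+1)$st one. The log-likelihood ratio of this prefix is
\[
(t+1)\log\frac ba+N\log\frac{1-b}{1-a}.
\]
For Bern$(b)$ coins it has mean $(t+1)D(b\|a)/b$ and variance $O(t)$. By Chebyshev's inequality, it exceeds its mean by at most $O(\sqrt t)$ outside a set of probability $\kappa/2$. Change measure on the part of the event outside that set. \hfill$\square$

\begin{theorem}\label{th:ad}
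For every $0<p<1/2$,
\[
\liminf_{n\to\infty}\frac{t^*_{\rm ad}(n,R,\epsilon)}{\log n}\ge\frac{2q_R}{D(2q_R\|2p)}.
\]
\end{theorem}
\emph{Proof:} Take $q<1/2$ and $R'$ with $R<R'<h(q)$. Apply any code with $k\le R'n$ to a Bern$(q)$ source, and let $e_i$ be the error probability of decoder $i$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\sum_i h(e_i)\ge H(X^n|Y^k)\ge n(h(q)-R').
\end{equation}
Thus some $e_i$ is at least a constant $\kappa>0$ depending only on $q$ and $R'$.

The error event of this decoder is determined by $t+1$ parity queries. By Lemmas~\ref{lem:lazy} and~\ref{lem:coin}, its probability for the Bern$(p)$ source is at least $2^{-tD(2q\|2p)/(2q)-O(\sqrt t)}$. This is a lower bound on $\delta^*_{\rm ad}(t,R')$. Apply Proposition~\ref{pr:amp} and let $q\downarrow q_R$. \hfill$\square$

\begin{corollary}\label{cor:order}
For each $0<p<1/2$ there are $c_p,C_p>0$ such that, for every $R\in(h(p),1)$, every $\epsilon\in(0,1)$ and all sufficiently large $n$,
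\[
\frac{c_p\log n}{(R-h(p))^2}\le t^*_{\rm ad}(n,R,\epsilon)\le t^*(n,R,\epsilon)\le\frac{C_p\log n}{(R-h(p))^2}.
\]
\end{corollary}
\emph{Proof:} Put $\Delta=R-h(p)$. Concavity of $h$ gives $q_R-p\le\Delta(1/2-p)/(1-h(p))$. Bounding divergence by the $\chi^2$ distance gives $D(2q_R\|2p)=O_p(\Delta^2)$, and Theorem~\ref{th:ad} yields the lower bound.

For each $a$, either $R-h(a)\ge\Delta/2$ or $a-p\ge\Delta/(2h'(p))$. Hence $E_r(R)=\Omega_p(\Delta^2)$ by Pinsker's inequality, and Proposition~\ref{pr:block} yields the upper bound. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sphere-Packing Bound for Linear LDSC}\label{sec:sp}
For a binary matrix $A$, let $P_A$ and $Q_A$ be the laws of $AX$ when the entries of $X$ are i.i.d.\ Bern$(p)$ and Bern$(q)$, respectively, where $p<q<1/2$. An optimal block code for the Bern$(q)$ source with $t$ parities covers about $t/h(q)$ source bits. We show that, when $p\ge1/4$, no $t$ parities carry more divergence than this many source bits do.

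\subsection{An Inequality for Linear Maps}
In this subsection entropy and divergence are in nats. Let $a_1,\dots,a_m$ be the nonzero columns of $A$. Let $\nu_\theta$ be the law of $\sum_jX_ja_j$ for i.i.d.\ Bern$((1-\theta)/2)$ bits. For $0<\theta<1$ its support is the span of the columns, and
\begin{equation}\label{eq:heat}
\theta\,\partial_\theta\nu_\theta(y)=\frac12\sum_j\big[\nu_\theta(y)-\nu_\theta(y+a_j)\big].
\end{equation}
Let $\nu^j_\theta$ be the same law with column $j$ omitted, and put
\[
\mu_j(y)=\frac{\nu^j_\theta(y)-\nu^j_\theta(y+a_j)}{\nu^j_\theta(y)+\nu^j_\theta(y+a_j)}.
\]
The laws $\nu_\theta$ and $\nu^j_\theta$ give the same mass to each pair $\{y,y+a_j\}$, and $\nu_\theta$ divides this mass in the proportions $(1\pm\theta\mu_j(y))/2$. With $s=\theta^2$, define
\[
\rho_j(s)=\E_{\nu_\theta}[\mu_j^2],\qquad \zeta(s)=\frac{1-s}{s},\qquad
\Gamma(s)=\sqrt s\,\artanh\sqrt s=\int_0^1\frac{s\,dv}{1-v^2s}.
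\]
The function $\Gamma$ is increasing and convex. Write $\theta_p=1-2p$ and $s_p=\theta_p^2$, and similarly for $q$. Finally, let $W=(1-U)/U$, where $U$ is uniform on $(0,1)$.

We bound both the entropy and the divergence in terms of the functions $\rho_j$, and then compare the bounds column by column.

\begin{lemma}\label{lem:ent}
We have
\[
H(Q_A)\ge\sum_j\int_{s_q}^1\frac{\Gamma(s\rho_j(s))}{2s}\,ds,\qquad h(q)=\int_{s_q}^1\frac{\Gamma(s)}{2s}\,ds.
\]
\end{lemma}
\emph{Proof:} Multiply \eqref{eq:heat} by $\ln\nu_\theta(y)$ and sum over pairs. This gives $-\theta\,\partial_\theta H(\nu_\theta)=\sum_j\E\,\Gamma(\theta^2\mu_j^2)$. Apply Jensen's inequality and integrate, using $H(\nu_1)=0$. A single column has $\mu_1^2=1$, which gives the formula for $h(q)$. \hfill$\square$

\begin{lemma}\label{lem:div}
Let
\[
L=1+\frac{2\theta_p(\theta_p-\theta_q)}{1-\theta_p^2},\qquad \psi(\rho)=\frac{L\rho}{1+(L-1)\rho}.
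\]
There is a random variable $S\in[s_q,1]$, whose law depends only on $p$ and $q$, such that:
\begin{enumerate}
\item $D(Q_A\|P_A)\le D(q\|p)\sum_j\E\,\psi(\rho_j(S))$;
\item $S$ has a decreasing density;
\item $\zeta(S)/L$ stochastically dominates $\big(L/\zeta(s_q)+W/\zeta(s_p)\big)^{-1}$.
\end{enumerate}
\end{lemma}
\emph{Proof:} We follow $D(\nu_\theta\|\nu_\eta)$ along a path from $(\theta,\eta)=(1,1)$ to $(\theta_q,\theta_p)$. Put
\[
\omega=\frac{\theta_p(\theta_p-\theta_q)}{1-\theta_p\theta_q},\qquad w=\frac\omega\eta,\qquad
\theta=\frac{\eta-w}{1-\omega},\qquad \gamma=\frac{d\ln\theta}{d\ln\eta}=\frac{\eta+w}{\eta-w}.
\]
As $\eta$ decreases from $1$ to $\theta_p$, $\theta$ decreases from $1$ to $\theta_q$. Direct calculation gives
\begin{equation}\label{eq:path}
L=\frac{1+\omega}{1-\omega},\qquad 1+(\gamma^2-1)\theta^2=L^2,\qquad \frac{1\pm\theta}{1\pm\eta}=\frac{1\mp w}{1-\omega}.
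\end{equation}

Let $\tau=\ln(1/\eta)$ and $\ell=\nu_\theta/\nu_\eta$. The derivative of $D(\nu_\theta\|\nu_\eta)$ in $\tau$ is $\sum_y(\dot\nu_\theta\ln\ell-\ell\,\dot\nu_\eta)$. By \eqref{eq:heat}, this is a sum over $j$ and over pairs $\{y,y+a_j\}$. Each pair contributes its $\nu_\theta$-mass times
\begin{equation}\label{eq:pair}
\tfrac12\big[\gamma x\lambda+1-\cosh\lambda-x\sinh\lambda\big],\qquad
x=\theta\mu_j(y),\quad\lambda=\ln\frac{\ell(y+a_j)}{\ell(y)}.
\end{equation}
This expression is strictly concave in $\lambda$. Let $\Psi_\gamma(x)$ be its maximum, attained where
\begin{equation}\label{eq:stat}
\sinh\lambda+x\cosh\lambda=\gamma x.
\end{equation}
At the maximizer, $\partial_\gamma\Psi_\gamma=x\lambda/2$ and $(\cosh\lambda+x\sinh\lambda)^2=1+(\gamma^2-1)x^2$. For $\gamma=1$ the maximizer is $\lambda=0$. Differentiating \eqref{eq:stat} in $\gamma$ and applying Taylor's formula, we obtain
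\[
\Psi_\gamma(x)=\int_1^\gamma\frac{(\gamma-\beta)\,x^2}{2\sqrt{1+(\beta^2-1)x^2}}\,d\beta .
\]
Put $l=\sqrt{1+(\beta^2-1)\theta^2}$, which lies in $[1,L]$ by \eqref{eq:path}. The integrand at $x=\theta\mu$, divided by the integrand at $x=\theta$, is
\[
\frac{l\mu^2}{\sqrt{1-\mu^2+l^2\mu^2}}\le\frac{l\mu^2}{1-\mu^2+l\mu^2}\le\psi(\mu^2).
\]
Since $\psi$ is concave,
\begin{equation}\label{eq:der}
\frac{d}{d\tau}D(\nu_\theta\|\nu_\eta)\le\Psi_\gamma(\theta)\sum_j\psi(\rho_j(\theta^2)).
\end{equation}

For a single column, \eqref{eq:path} gives $x=\theta$ and $\lambda=2\artanh w$. These values satisfy \eqref{eq:stat}, because
\[
\frac{2w+\theta(1+w^2)}{1-w^2}=\frac{\eta+w}{1-\omega}=\gamma\theta.
\]
Hence $\Psi_\gamma(\theta)$ is exactly the derivative in $\tau$ of
\[
G=D\Big(\frac{1-\theta}2\Big\|\frac{1-\eta}2\Big)=\tfrac12\ln(1-w^2)-\theta\artanh w-\ln(1-\omega).
\]
Parametrize the path by $u\in[0,1]$ through $\eta^{-2}=1+\zeta(s_p)u$. Give $u$ the distribution function $G/D(q\|p)$, and let $S$ be the corresponding value of $\theta^2$. At the start of the path, $D(\nu_\theta\|\nu_\eta)\le mG\to0$. Integrating \eqref{eq:der} proves 1).

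Substitute $\theta=(\omega/w-w)/(1-\omega)$ in $G$. The result is a power series in $w^2$, in which the coefficient of $w^{2r}$, $r\ge1$, is
\[
\frac1{1-\omega}\Big(\frac1{2r-1}-\frac{\omega}{2r+1}\Big)-\frac1{2r}>0.
\]
As $w^2$ is affine and increasing in $u$, $G$ is convex and increasing in $u$. Also, $\theta^2=(\eta^2-2\omega+w^2)/(1-\omega)^2$ is convex and decreasing in $u$. Thus $G'(u)/|d\theta^2/du|$ increases with $u$, which proves 2).

Finally, \eqref{eq:path} gives
\[
\frac{uL}{\zeta(\theta^2)}=\frac{L}{\zeta(s_p)}\cdot\frac{(1-\omega\eta^{-2})^2}{1-\omega^2\eta^{-2}}.
\]
The right side is the square of an affine function of $u$ divided by a positive affine function, so it is convex. Its values at $0$ and $1$ are $1/\zeta(s_p)$ and $L/\zeta(s_q)$. Therefore
\[
\frac L{\zeta(\theta^2)}\le\frac L{\zeta(s_q)}+\frac{1-u}{u\,\zeta(s_p)}.
\]
Since $G$ is convex, $u$ stochastically dominates $U$. This proves 3). \hfill$\square$

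The two bounds can be compared because $\rho_j$ cannot vary slowly.

\begin{lemma}\label{lem:grow}
For each $j$, either $\rho_j\equiv1$, or $0<\rho_j<1$ and $\zeta\rho_j/(1-\rho_j)$ is nondecreasing on $(0,1)$.
\end{lemma}
\emph{Proof:} If $a_j$ is outside the span of the other columns, then $\rho_j\equiv1$. Otherwise $\rho_j<1$. The Fourier coefficients of $\nu_\theta^j$ are powers of $\theta$ and so are nonzero. Hence $\nu^j_\theta$ is not invariant under adding $a_j$, and $\rho_j>0$.

Let $B$ be an independent fair bit, $\sigma=(-1)^B$, and $T=Ba_j+\sum_{l\ne j}X_la_l$. Then $\mu_j(T)=\E[\sigma|T]$ and $1-\rho_j=\E(\sigma-\mu_j(T))^2$. Since $\mu_j$ minimizes this mean square error, it may be held fixed when differentiating in $\theta$. Using \eqref{eq:heat} for the columns $l\ne j$, and then orthogonality of the estimation error,
\begin{align*}
2s\rho_j'(s)&=\frac12\sum_{l\ne j}\E\big[(\sigma-\mu_j(T+a_l))^2-(\sigma-\mu_j(T))^2\big]\\
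&=\frac12\sum_{l\ne j}\E\big(\mu_j(T+a_l)-\mu_j(T)\big)^2 .
\end{align*}
The variable $\sigma\mu_j(T)=\mu_j(\sum_{l\ne j}X_la_l)$ has mean and second moment both equal to $\rho_j$. Each $X_l$ has variance $(1-s)/4$. The Efron--Stein inequality now gives $\rho_j(1-\rho_j)\le s(1-s)\rho_j'$. This says that the logarithmic derivative of $\zeta\rho_j/(1-\rho_j)$ is nonnegative. \hfill$\square$

The extreme cases of Lemma~\ref{lem:grow} are the functions $r_c(s)=1/(1+c\,\zeta(s))$, $c\ge0$. For these we compare the bounds directly. This is the only step in the proof of the inequality that needs $p\ge1/4$.

\begin{lemma}\label{lem:scalar}
If $1/4\le p<q<1/2$ and $c\ge0$, then
\[
\E\,\psi(r_c(S))\le\frac1{h(q)}\int_{s_q}^1\frac{\Gamma(s\,r_c(s))}{2s}\,ds .
\]
\end{lemma}
\emph{Proof:} Let $f(z)=1/(1+cz)$, a convex nonincreasing function. Put $b=5$ if $s_q\le1/9$, and $b=33/8$ otherwise. Define
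\[
Z_0=\frac1{s_q+5W/8},\qquad Z_1=\frac3{bs_q+W}.
\]
We show that the left side is at most $\E f(Z_1)$, that the right side is at least $\E f(Z_0)$, and that $\E f(Z_1)\le\E f(Z_0)$.

\emph{The left side.} It equals $\E f(\zeta(S)/L)$. Since $\theta_p\le1/2$, we have $\zeta(s_p)\ge3$ and $3L\le5-4\theta_q$. The ratio $(5-4\theta)/(1-\theta^2)$ is at most $5$ on $[0,1/3]$ and at most $33/8$ on $[1/3,1/2]$. Hence $L/\zeta(s_q)\le bs_q/3$, and part 3) of Lemma~\ref{lem:div} gives the claim.

\emph{The right side.} Let $M$ be the measure $ds\,dv/(2(1-v^2s))$ on $[s_q,1)\times(0,1)$. Its total mass is $h(q)$. By the integral formula for $\Gamma$, the right side is the mean of $f(Z)$ under $M/h(q)$, where
\[
Z=\frac{1-s}{s(1-v^2s)},\qquad \zeta(s)\le Z\le\frac1s .
\]
Since $\PP[W\ge x]=1/(1+x)$, the variable $Z_0$ stochastically dominates $Z$ provided that
\begin{equation}\label{eq:odds}
\frac{M(Z>x)}{M(Z\le x)}\le\frac85\Big(\frac1x-s_q\Big),\qquad 0<x\le1/s_q .
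\end{equation}

First let $x\le2$. For fixed $v$, $Z$ decreases in $s$ and equals $x$ at some $s_v\ge1/3>s_q$. Jensen's inequality gives
\[
M_v:=\int_{s_v}^1\frac{ds}{2(1-v^2s)}\ge\frac{1-s_v}{2-v^2(1+s_v)}.
\]
Using $1/s_v-1=x(1-v^2s_v)$, we get
\[
\frac1{M_v}\le\frac2{xs_v}-v^2=\frac2x+2-v^2(1+2s_v)\le\frac2x+2-\frac53v^2 .
\]
A second use of Jensen's inequality gives
\begin{equation}\label{eq:mass}
M(Z\le x)=\int_0^1M_v\,dv\ge\Big(\frac2x+\frac{13}9\Big)^{-1}.
\end{equation}
So the left side of \eqref{eq:odds} is at most $h(q)(2/x+13/9)-1$. Since $2h(q)<8/5$, it is enough to compare this with the right side at $x=2$. There the requirement is $\frac{22}9h(q)+\frac85s_q\le\frac95$. It holds because $h(q)\le\ln2-s_q/2$ and $s_q\le1/4$, which bound its left side by $1.79$.

Now let $x>2$. Then $Z>x$ implies $s<1/x<1/2$. The $s$-marginal of $M$ has the increasing density $\Gamma(s)/(2s)$, so $M(Z>x)\le\Gamma(1/2)(1/x-s_q)$. Also $M(Z\le x)\ge9/22$ by \eqref{eq:mass}. Since $\Gamma(1/2)<0.63$, \eqref{eq:odds} follows.

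\emph{Comparison.} Let
\[
\phi(x)=\E\frac1{x+W}=\frac{x-1-\ln x}{(x-1)^2}.
\]
Then $\E Z_0=\frac85\phi(\frac85s_q)$ and $\E Z_1=3\phi(bs_q)$. In the representation
\[
\phi(e^x)=\int_{-\infty}^\infty\frac{e^r\,dr}{(1+e^r)^2(e^x+e^r)},
\]
the integrand is jointly log-concave. By Pr\'ekopa's theorem on marginals, $\ln\phi(e^x)$ is concave. As $b>8/5$, the ratio $\E Z_0/\E Z_1$ is therefore nondecreasing in $s_q$ for fixed $b$. At the two right endpoints, $s_q=1/9$ and $s_q=1/4$, we have
\[
\tfrac85\phi(\tfrac8{45})<2.15<2.17<3\phi(\tfrac59),\qquad
\tfrac85\phi(\tfrac25)<1.41<1.46<3\phi(\tfrac{33}{32}).
\]
Hence $\E Z_0\le\E Z_1$.

Both $Z_0$ and $Z_1$ decrease with $W$, and they cross once, at a common value $z^*$. For large $W$ we have $Z_0\le Z_1\le z^*$, and for small $W$ we have $Z_0\ge Z_1\ge z^*$. In both cases convexity gives $f(Z_0)-f(Z_1)\ge|f'(z^*)|(Z_1-Z_0)$. Taking expectations completes the proof. \hfill$\square$

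\begin{theorem}\label{th:ineq}
If $1/4\le p<q<1/2$, then every binary matrix $A$ satisfies
\begin{equation}\label{eq:ineq}
\frac{D(Q_A\|P_A)}{D(q\|p)}\le\frac{H(Q_A)}{h(q)} .
\end{equation}
\end{theorem}
\emph{Proof:} Fix $j$, and choose $c\ge0$ so that $\int_{s_q}^1(\rho_j-r_c)\,ds=0$. By Lemma~\ref{lem:grow}, $\rho_j-r_c$ is nonpositive up to some point and nonnegative after it. Its integral against a nondecreasing weight is therefore nonnegative, and its integral against a nonincreasing weight is nonpositive.

By convexity of $\Gamma$ and concavity of $\psi$,
\[
\frac{\Gamma(s\rho_j)-\Gamma(sr_c)}{s}\ge\Gamma'(sr_c)(\rho_j-r_c),\qquad
\psi(\rho_j)-\psi(r_c)\le\psi'(r_c)(\rho_j-r_c).
\]
The weight $\Gamma'(sr_c(s))$ is nondecreasing. The product of $\psi'(r_c(s))$ and the density of $S$ is nonincreasing. Together with Lemma~\ref{lem:scalar}, this gives
\[
\E\,\psi(\rho_j(S))\le\E\,\psi(r_c(S))
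\le\frac1{h(q)}\int_{s_q}^1\frac{\Gamma(sr_c)}{2s}\,ds
\le\frac1{h(q)}\int_{s_q}^1\frac{\Gamma(s\rho_j)}{2s}\,ds .
\]
Sum over $j$ and apply Lemmas~\ref{lem:ent} and~\ref{lem:div}. \hfill$\square$

\begin{note}
Equality holds in \eqref{eq:ineq} when $A$ is injective. The inequality is false for small $p$. Indeed, let $q=2p\to0$ and let $A$ be a single parity of $\lfloor1/p\rfloor$ bits. Then $D(Q_A\|P_A)$ and $H(Q_A)$ have positive limits, while $D(q\|p)/h(q)\to0$.
\end{note}

\subsection{Non-Adaptive Decoder}
We return to binary logarithms, which does not affect \eqref{eq:ineq}.

\begin{theorem}\label{th:sp}
Let $1/4\le p<1/2$, $h(p)<R<1$ and $0<\epsilon<1$. Then
\[
\limsup_{t\to\infty}\frac1t\log\frac1{\delta^*(t,R)}\le\frac{D(q_R\|p)}R,\qquad
\liminf_{n\to\infty}\frac{t^*(n,R,\epsilon)}{\log n}\ge\frac R{D(q_R\|p)} .
\]
If $R\le R_c$, both limits exist and both inequalities are equalities.
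\end{theorem}
\emph{Proof:} Fix $q\in(q_R,1/2)$ and a non-adaptive code with $k\le Rn$. Apply \eqref{eq:fano}, with $R$ in place of $R'$, to the optimal estimators of $X_i$ from $Y^{\mathcal N_i}$ for a Bern$(q)$ source. For some $i$, the optimal error is at least $\kappa=\kappa(q,R)>0$.

Restrict the encoding matrix to the rows $\mathcal N_i$. Let $a$ be its $i$th column, and let $A$ consist of the other columns. For a law $\nu$ put
\[
\mathcal O(\nu)=\sum_y\min\{\nu(y),\nu(y+a)\}.
\]
The optimal error for the Bern$(q)$ source is $\sum_y\min\{(1-q)Q_A(y),qQ_A(y+a)\}$, and similarly for Bern$(p)$. Hence
\begin{equation}\label{eq:overlap}
\mathcal O(Q_A)\ge\kappa,\qquad \PP[\hat X_i\ne X_i]\ge p\,\mathcal O(P_A).
\end{equation}

To make the likelihood ratio concentrate, we first reduce the number of columns. Let $K=\lceil\log2t\rceil$. Choose a subspace $V$ that maximizes the number of columns of $A$ in $V$ minus $K\dim V$. Then at most $Kt$ columns lie outside $V$. Moreover, every subspace $V'\subset V$ misses at least $K(\dim V-\dim V')$ of the columns in $V$.

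Write $X_j=B_j\xi_j$ as in Lemma~\ref{lem:lazy}. Give the columns independent exponential clocks of rate one, and set $B_j=1$ if clock $j$ rings before time $-\ln(1-2p)\ge\ln2$. Consider the span of those columns in $V$ whose clocks have rung. Its codimension in $V$ drops by one at a rate of at least $K$ times its current value. So its final mean is at most $t2^{-K}\le1/2$. With probability at least $1/2$, then, these columns span $V$, and their contribution to $AX$ is uniform on $V$.

Let $\bar P$ and $\bar Q$ be the images of $P_A$ and $Q_A$ modulo $V$. We have shown that $P_A(y)\ge\bar P(y+V)/(2|V|)$. Defining $\mathcal O$ in the quotient with the image of $a$, we obtain
\begin{equation}\label{eq:quot}
\mathcal O(P_A)\ge\tfrac12\mathcal O(\bar P),\qquad \mathcal O(\bar Q)\ge\mathcal O(Q_A)\ge\kappa .
\end{equation}

Now $\bar Q$ is the law of a linear image of at most $Kt$ bits, and $H(\bar Q)\le t$. By Theorem~\ref{th:ineq}, the mean of $\log(\bar Q/\bar P)$ under $\bar Q$ is at most $tD(q\|p)/h(q)$. Adding one column to the argument changes each of $\bar P$ and $\bar Q$ by a factor of at most $3$. By the Efron--Stein inequality, the variance of $\log(\bar Q/\bar P)$ is $O(Kt)$. Thus there is
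\[
\Lambda=t\,\frac{D(q\|p)}{h(q)}+O\big(\sqrt{Kt/\kappa}\big)
\]
such that $\bar P\ge2^{-\Lambda}\bar Q$ outside a set of $\bar Q$-probability at most $\kappa/4$. Discard the terms of $\mathcal O(\bar Q)$ in which either argument lies in this set. The loss is at most $\kappa/2$, so $\mathcal O(\bar P)\ge2^{-\Lambda}\kappa/2$.

By \eqref{eq:overlap} and \eqref{eq:quot}, $\delta^*(t,R)\ge p\kappa\,2^{-\Lambda-2}$. Letting $t\to\infty$ and then $q\downarrow q_R$ proves the first inequality. For the second, use the first at a rate $R'>R$ in Proposition~\ref{pr:amp}, and let $R'\downarrow R$. For $R\le R_c$, Proposition~\ref{pr:block} gives the matching bounds. \hfill$\square$

\subsection{Sparse Sources}
For small $p$ the conclusion of Theorem~\ref{th:sp} itself fails. The following code lets two blocks share one description of their coarse structure.

\begin{theorem}\label{th:sparse}
For every sufficiently small $p>0$ there is $R_0>h(p)$ such that, for $h(p)<R<R_0$ and $0<\epsilon<1$,
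\[
\limsup_{n\to\infty}\frac{t^*(n,R,\epsilon)}{\log n}\le0.99\,\frac R{D(q_R\|p)} .
\]
\end{theorem}
\emph{Proof:} Let $T$ be a group of $g=\lfloor p^{-1/4}\rfloor$ source bits, and let $\Pi$ be its parity. Write $\imath(\cdot)=-\log\PP(\cdot)$. Let $H_0=gh(p)$ and $H_1$ be the entropies of $T$ and $\Pi$. Let $\sigma_0,\sigma_1,\sigma_2$ be the standard deviations of $\imath(T)$, $\imath(\Pi)$ and $\imath(T|\Pi)=\imath(T)-\imath(\Pi)$. Put $\sigma_+=\sqrt{\sigma_0^2+\sigma_1^2}$.

Take two blocks of $m$ groups each. For $b=1,2$, let $V_b$ consist of the bits of block $b$ and the group parities of the other block. For small $z>0$, define integers $r$ and $r_0$ by
\[
r=\lceil m(H_0-H_1+z\sigma_2)\rceil,\qquad r_0+r=\lceil m(H_0+H_1+z\sigma_+)\rceil .
\]
Store $r_0$ uniformly random parity checks of the $2m$ group parities, and $r$ uniformly random parity checks of each $V_b$. This encoder is linear. As $m\to\infty$, its rate tends to
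\begin{equation}\label{eq:rate}
h(p)+\frac{z(\sigma_2+\sigma_+)}{2g}.
\end{equation}

A decoder for a bit of block $b$ reads the $r_0$ shared checks and the $r$ checks of $V_b$. It looks for the unique consistent value of $V_b$ satisfying
\[
\imath(V_b)\le r_0+r-mz^2,\qquad \imath(\text{block }b\mid\text{its group parities})\le r-mz^2 .
\]
By the Chernoff bound, the true value violates each condition with probability at most $e^{-m(z^2/2-O_p(z^3))}$.

At most $2^{r_0+r-mz^2}$ values satisfy the first condition. Each of them that has a wrong group parity is consistent with probability $2^{-r_0-r}$. At most $2^{r-mz^2}$ values have all group parities right and satisfy the second condition. Each wrong one among these is consistent with probability $2^{-r}$. Since $\ln2>1/2$, some choice of checks has total error at most $8e^{-m(z^2/2-O_p(z^3))}$.

Concatenate as in Proposition~\ref{pr:block}. With $z$ chosen so that \eqref{eq:rate} equals $R$, we obtain
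\[
\limsup_n\frac{t^*(n,R,\epsilon)}{\ln n}\le(1+O_p(z))\,\frac{(H_0+H_1)(\sigma_2+\sigma_+)^2}{2g^2(R-h(p))^2}.
\]
As $R\downarrow h(p)$, Taylor expansion gives
\[
\frac{R}{D(q_R\|p)\ln2}\sim\frac{2H_0\sigma_0^2}{g^2(R-h(p))^2}.
\]
The ratio of the two right sides tends to
\begin{equation}\label{eq:ratio}
\Big(1+\frac{H_1}{H_0}\Big)\Big(\frac{\sigma_2+\sigma_+}{2\sigma_0}\Big)^2 .
\end{equation}

It remains to let $p\to0$. Put $\pi=\PP[\Pi=1]\sim gp\sim p^{3/4}$, and let $|T|$ be the weight of $T$. Up to additive constants,
\[
\imath(T)=|T|\log\frac{1-p}p,\qquad \imath(\Pi)=\Pi\log\frac{1-\pi}\pi .
\]
Also $\E(|T|-\Pi)^2=O((gp)^2)=o(\operatorname{Var}|T|)$. Hence $H_1/H_0\to3/4$, $\sigma_1/\sigma_0\to3/4$, $\sigma_2/\sigma_0\to1/4$ and $\sigma_+/\sigma_0\to5/4$. So \eqref{eq:ratio} tends to $63/64<0.99$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Locally Decodable Compressed Sensing}\label{sec:cs}
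In this section $X_i=B_i\xi_i$, where the $B_i$ are i.i.d.\ Bern$(p)$ and the $\xi_i$ are i.i.d.\ real variables with a density, independent of the $B_i$. Without locality, the optimal measurement rate is $p$ \cite{wv}.

\begin{definition}
Let $t^*_{\mathbb R}(n,R,\epsilon)$ be the least $t$ for which there are a real linear map $X^n\mapsto Y^k$ with $k\le Rn$, sets $\mathcal N_i$ of size at most $t$, and Borel functions $\hat X_i$ of $Y^{\mathcal N_i}$, such that $\PP[\hat X^n\ne X^n]\le\epsilon$.
\end{definition}

\begin{theorem}\label{th:cs}
For all $0<p<R<1$ and $0<\epsilon<1$,
\[
\lim_{n\to\infty}\frac{t^*_{\mathbb R}(n,R,\epsilon)}{\log n}=\frac R{D(R\|p)} .
\]
\end{theorem}
\emph{Proof:} For achievability, let $p<R'<R$. Measure each block of length $m$ with a matrix of $t=\lfloor R'm\rfloor$ rows in which every $t$ columns are independent. Decode to the sparsest solution.

Suppose that the support $I$ of a block has fewer than $t$ elements. If $I'\ne I$ and $|I'|\le|I|$, some column of $I$ is outside the span of the columns of $I'$. Almost surely the measurement vector is outside this span too. So the error probability of a block is at most $\PP[|I|\ge t]\le2^{-mD(R'\|p)+o(m)}$. Concatenate as in Proposition~\ref{pr:block}, and let $R'\uparrow R$.

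For the converse, call $i$ \emph{hidden} in a set $I$ if $i\in I$ and, in the submatrix of rows $\mathcal N_i$, column $i$ lies in the span of the other columns of $I$. In this case those rows annihilate a vector $c$ supported in $I$ with $c_i=1$. On each line parallel to $c$, decoder $i$ is correct at no more than one point. By Fubini's theorem, decoding fails almost surely given that the support of $X^n$ has a hidden element.

Fix $R<R'<q<1$, and let $F$ be a set of coordinates with $k\le R'|F|$. The elements of any $I\subset F$ that are not hidden have independent columns in the full matrix, so there are at most $k$ of them. Let $I$ contain each element of $F$ independently with probability $q$. By averaging, some $i\in F$ is hidden in $I$ with probability at least $q-R'$.

This event can be decided as follows. First reveal whether $i\in I$. Then repeatedly reveal the membership of a new $j\in F\setminus\{i\}$ whose column, restricted to $\mathcal N_i$, is outside the span of the members of $I\setminus\{i\}$ found so far. Stop when there is no such $j$. This finds the span of all of $I\setminus\{i\}$, and it reveals at most $t+1$ members of $I$. By Lemma~\ref{lem:coin}, when $I$ has density $p$, the index $i$ is hidden with probability at least
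\[
\delta=2^{-tD(q\|p)/q-O(\sqrt t)}.
\]

Start with $F=\{1,\dots,n\}$. Apply this test to the part of the true support that lies in $F$, delete the revealed coordinates from $F$, and repeat. The remaining $B_j$ are still i.i.d., and an index hidden in a subset of the support is hidden in the support. Put $n_0=\lfloor(1-R/R')n\rfloor$ and $J=\lfloor pn_0/(2t+2)\rfloor$. As in Proposition~\ref{pr:amp}, $J$ rounds give
\[
\PP[\hat X^n=X^n]\le(1-\delta)^J+e^{-pn_0/8}.
\]
This tends to zero for $t=\lfloor c\log n\rfloor$ with $0<c<q/D(q\|p)$. Let $q\downarrow R$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}\label{sec:concl}
For a fixed rate and a fixed block error in $(0,1)$, the number of queries needed with a linear encoder is as follows.
\begin{itemize}
\item Binary sources:
\begin{itemize}
\item Every $0<p<1/2$: the order is $\log n/(R-h(p))^2$, with or without adaptivity.
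\item $p\ge1/4$ and $R\le R_c$: the non-adaptive optimum is asymptotic to $R\log n/D(q_R\|p)$, and separate blocks attain it.
\item Small $p$ and $R$ near $h(p)$: shared checks need strictly fewer queries than this formula.
\end{itemize}
\item Sparse real sources: the non-adaptive optimum is asymptotic to $R\log n/D(R\|p)$ for all $0<p<R<1$.
\end{itemize}
We have not optimized the threshold $1/4$. The smallest $p$ for which \eqref{eq:main} holds remains open, as does the optimal constant for sparser sources. So do the constants for adaptive decoders and for $R>R_c$; in the latter range even the error exponent of block codes is not known in general.

\end{document}
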